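# Blind super-resolution in wavelet subspaces: a marriage condition for convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown filter $h\in\mathbb R^L$ is convolved with $N$ unknown signals, each made of about $K$ known wavelets per scale. Nuclear norm minimization is known to solve this problem when Gaussian vectors replace the wavelets. We show that for wavelets its success is governed by Hall's marriage condition. Suppose the energy of the filter must be distributed among the scales in the proportions they have in the inputs, and that a frequency may serve a scale only where the spectrum of that wavelet exceeds $\eta$. If this can be done with some slack, then for random positions and signs the program is exact once $\min(N,L/K)\gtrsim\eta^{-2}\log^5L$. If it fails by some margin, exactness requires $\min(N,L/K)\gtrsim\eta^{-2}$. For Meyer wavelets and an ideal low-pass filter, the inputs must therefore be nearly white, however many there are. For Daubechies wavelets, the number of inputs needed can be exponential in the order. We also describe what the program returns when the condition fails, and we remove the obstruction with one weight per scale, computed from the data.

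## 1 Introduction

Blind deconvolution with several inputs asks for a filter $h$ and signals $x_n$ given the circular convolutions
$$y_n=h*x_n,\qquad n=1,\dots,N.\tag{1}$$
The filter is unconstrained, and each $x_n$ lies in a known subspace. When $h$ is low-pass, the task is called blind super-resolution.

Cosse [1] proves that nuclear norm minimization solves (1) for Gaussian subspaces, and then applies it to wavelet trains and MR images, with subspaces spanned by wavelets. A Gaussian vector probes all frequencies equally, whereas a wavelet probes about one octave. This paper asks whether that difference matters. *Which pairs of filter and inputs can the program recover in wavelet subspaces, and from how many inputs?*

### 1.1 An experiment revisited

With a single input, the filter recovered in [1] contains a ghost of the image. That paper suggests that a few distinct inputs suffice to separate the two. The data plotted for its wavelet trains show a subtler error. The three narrowest wavelets all come back multiplied by $0.94$, while the two wider wavelets of the second train come back with gains $0.98$ and $1.01$.

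One small computation proves nothing, but it points to a weakness. Amplifying one scale of the inputs while attenuating the filter on the corresponding octave changes the data only where octaves overlap. We show that the nuclear norm exploits this freedom, and that more inputs need not stop it.

### 1.2 Connections with existing work

The guarantees closest to ours use randomness that is spread evenly over the spectrum.

- Ahmed, Recht and Romberg [2] introduced the lifted program for one input in a Gaussian subspace. The version with several inputs was proposed in [3]. For Gaussian subspaces, [1] proves recovery when $L\gtrsim K^{3/2}$ and $N\gtrsim K^{1/2}$, up to coherences and logarithms.
- Ahmed and Demanet [4] allow $K$ nearly proportional to $L$ when the filter is sparse. They also test subspaces spanned by random columns of the identity, and note that their theorem does not cover them. With random signs, this is the one-scale case of Theorem 1.
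- Random masks and modulations [5, 6] whiten the inputs before the convolution. Blind spike deconvolution [7, 8] treats unknown positions, but takes the waveform from an isotropic random subspace.
- Identifiability of (1) is studied in [9], and a least squares alternative to the convex program in [10].
- Cosse and Demanet [11] show that the nuclear norm can fail to complete a rank-one matrix whose pattern of known entries is connected. A completion problem of this kind is hidden inside (1).

We know of no earlier guarantee or lower bound for the program of [1] in wavelet subspaces.

Several of our tools are borrowed. We use Gale's form of Hall's theorem [12]. Aaronson [13] derived Hall-type inequalities from unitarity in another setting. The decomposition behind Theorem 2 is that of Fujishige [14]. Pairing an inexact certificate with an $L^1$ lower bound follows [15], and obtaining such a bound from an uncertainty principle follows [16]. Weighted nuclear norms are familiar in matrix completion [17].

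Sections 1.3 and 1.4 give the model and the results. Section 2 proves Theorem 1, Section 3 proves Theorems 2 and 3, and Section 4 contains the probabilistic estimates. Section 5 treats Meyer and Daubechies wavelets.

### 1.3 Problem formulation

Signals are real and indexed by $\mathbb Z_L$, and $\hat x[\ell]=\sum_tx[t]e^{-2\pi\mathrm i\ell t/L}$. The norms $L^1$ and $L^2$ of functions of $\ell$ use the average $\frac1L\sum_\ell$, so $\|\hat x\|_{L^2}=\|x\|$. For a symmetric set $A$ of frequencies, $\Pi_A$ projects onto the signals with spectrum in $A$.

Fix waveforms $\psi_1,\dots,\psi_J$, whose indices we call *scales*. The *atom* $(j,t)$ is the translate $\psi_j[\cdot-t]$. The $n$th input, or *frame*, is a combination of a known set $T_n$ of atoms. Put $I=\{(n,j,t):(j,t)\in T_n\}$. For $v\in\mathbb R^I$, let $v_{j,n}\in\mathbb R^L$ be the spike train $t\mapsto v[n,j,t]$, extended by zero, and let
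$$C_nv=\sum_j\psi_j*v_{j,n}.$$
The inputs are $x_n=C_nm$, and we normalize $\|h\|=\|m\|=1$. Define a linear map on $\mathbb R^{L\times I}$ by $\mathcal A(uv^T)=(u*C_nv)_n$. The program of [1] is
$$\text{minimize }\|X\|_*\quad\text{subject to }\mathcal A(X)=y.\tag{2}$$

Let $P_j$ and $P_S$ be the coordinate projections of $\mathbb R^I$ onto a scale $j$ and onto a set $S$ of scales. The energy distributions of the inputs and of the filter are
$$w_j=\|P_jm\|^2,\qquad w(S)=\sum_{j\in S}w_j,\qquad p(A)=\frac1L\sum_{\ell\in A}|\hat h[\ell]|^2.$$

One parameter $M\ge2$ collects all the coherences. Our results concern instances that satisfy the following assumptions.

- **(A1)** $J\le M$, $|\hat h|\le M$, $|\hat\psi_j|\le M$ and $w_j\ge1/M$.
- **(A2)** $\max_j|\hat\psi_j[\ell]|\ge1/M$ wherever $\hat h[\ell]\ne0$.
- **(A3)** $\sum_n\|h*C_nv\|^2\ge\|v\|^2/M^2$ for all $v\in\mathbb R^I$.
- **(A4)** Each frame has between $K/M$ and $MK$ atoms of each scale, and $\|m\|_\infty^2\le M/(KN)$.

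Assumption (A3) says that deconvolution would be stable if $h$ were known. It allows atoms that extend beyond the passband, and it is verified for ideal low-pass filters in Section 5. We write $a\lesssim b$ or $a=O(b)$ when $|a|\le M^cb$ for an absolute constant $c$.

The positive results concern *random trains*, with $K\ge\log L$ and $N\le L$. Each atom enters the *pool* of frame $n$ independently, with probability at most $K/L$. This probability may vanish off a lattice, as it does for wavelet bases. The set $T_n$ is the pool or any subset of it, and the moduli of the coefficients are arbitrary. The signs of the coefficients are drawn last, by independent fair coins.

### 1.4 Main results

For $\eta\ge0$, let $B_j(\eta)=\{\ell:|\hat\psi_j[\ell]|>\eta\}$ and $B_S(\eta)=\bigcup_{j\in S}B_j(\eta)$. The *Hall deficiency* at level $\eta$ is
$$D(\eta)=\max_{\emptyset\ne S\subsetneq[J]}\big\{w(S)-p(B_S(\eta))\big\},$$
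with $D=-1$ when $J=1$. It is nondecreasing in $\eta$.

**Theorem 1.** *There is an absolute constant $c_1$ such that the following hold for $0\le\eta<1/M$.*

*(i) For arbitrary positions and signs, if $D(\eta)>0$ and $hm^T$ minimizes (2), then*
$$\eta^2\min(N,L/K)\gtrsim D(\eta)^2.$$
*In particular, $hm^T$ is never a minimizer when $D(0)>0$.*

*(ii) For random trains, with probability at least $1-1/L$, the matrix $hm^T$ is the unique minimizer of (2), simultaneously for all $h$ and $\eta$ such that $D(\eta)\le-1/M$ and*
$$\eta^2\min(N,L/K)\ge M^{c_1}\log^5L.\tag{3}$$

Apart from the margin and the factor $M^{c_1}\log^5L$, the sample complexity is thus the inverse square of the level at which $D$ changes sign.

To describe failure, we split the scales into blocks. Choose a nonempty $S_1$ maximizing $w(S)/p(B_S(0))$. Call the maximum $\rho_1$ and put $A_1=B_{S_1}(0)$. Delete these scales and frequencies, and repeat until no scale is left. This yields triples $(S_r,A_r,\rho_r)$. Set
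$$\Phi=\sum_r\sqrt{p(A_r)w(S_r)},\qquad\varepsilon=\sqrt{\Big(\frac1N+\frac KL\Big)\log L}.$$

**Theorem 2.** *For random trains, the following holds with probability at least $1-1/L$. Let $0<\eta<1/M$ and*
$$\Delta=\varepsilon/\eta+\max_jp\big(B_j(0)\setminus B_j(\eta)\big)^{1/2}.$$
*Every minimizer $X$ of (2) satisfies $\Phi-O(\Delta)\le\|X\|_*\le\Phi$. Its leading singular vectors $\tilde h,\tilde m$ satisfy*
$$\min_{\gamma\in\mathbb R^J}\Big\|\tilde m-\sum_j\gamma_jP_jm\Big\|^2\lesssim\Delta,\qquad\sum_r\big(\|\Pi_{A_r}\tilde h\|-\|P_{S_r}\tilde m\|\big)^2\lesssim\Delta.\tag{4}$$

When $\Delta$ is small, the inputs are thus recovered up to one gain per scale, and the recovered filter copies their energy profile block by block. For the true pair $(h,m)$, the last sum in (4) equals $2-2\Phi$, which is positive when $D(0)>0$. This spectral ghost does not fade as frames are added.

**Theorem 3.** *Let $0<\eta<1/M$, and assume (3) with a larger absolute exponent. Join scales $i$ and $j$ when $p(B_i(\eta)\cap B_j(\eta))\ge1/M$, and suppose this graph is connected. For random trains, with probability at least $1-1/L$, the matrix $hm^T$ is the unique solution of*
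$$\text{minimize }\Big\|\sum_j\omega_jXP_j\Big\|_*\quad\text{subject to }\mathcal A(X)=y.$$
*The weights $\omega_j>0$ are computed from the data by evaluating at most $J^2$ operator norms.*

Every method needs some connectivity. If $p(B_S(0)\cap B_{S^c}(0))=0$, then doubling $P_Sm$ and halving $\hat h$ on $B_S(0)$ leaves the data unchanged.

## 2 Proof of Theorem 1

Section 2.1 derives part (i) from the optimality conditions. Section 2.2 isolates the properties of random trains that we need. Section 2.3 builds the certificate and reduces part (ii) to two lemmas, proved in Sections 2.4 and 2.5.

### 2.1 Optimality and the lower bound

By Parseval's identity, $Y=\mathcal A^*(\lambda)$ is characterized by
$$\widehat{Yv}=\sum_n\hat\lambda_n\,\overline{\widehat{C_nv}}.\tag{5}$$
If $hm^T$ is a minimizer, some such $Y$ is a subgradient of the nuclear norm at $hm^T$. Hence $\|Y\|\le1$ and $Y^Th=m$. Restricting each $\hat\lambda_n$ to the support of $\hat h$ preserves both properties, so we assume this has been done.

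Column $(n,j,t)$ of $Y$ has norm $\|\psi_j*\lambda_n\|$. By (A2) and (A4),
$$KM^{-3}\|\lambda\|^2\le\|Y\|_F^2\le\operatorname{rank}Y\le\min(L,M^2KN).$$
Thus $\|\lambda\|^2\lesssim\min(N,L/K)$.

Let $S$ attain $D(\eta)$, and put $A=B_S(\eta)$ and $u=h-\Pi_Ah$. Entry $(n,j,t)$ of $Y^Tu$ is the correlation of $\lambda_n$ with $u*\psi_j$ at lag $t$. For $j\in S$ we have $|\hat u\hat\psi_j|\le M\eta$. Summing squares over all lags gives $\|P_SY^Tu\|\le\sqrt JM\eta\|\lambda\|$. Therefore
$$\sqrt{w(S)}=\|P_SY^Th\|\le\sqrt{p(A)}+\sqrt JM\eta\|\lambda\|.$$
Since $\sqrt{w(S)}-\sqrt{p(A)}\ge D(\eta)/2$, part (i) follows. For $\eta=0$ the last term vanishes, and none of (A1)–(A4) is needed. ∎

### 2.2 Diversity and spreading

The vectors $z_j=P_jm/\sqrt{w_j}$ are orthonormal, with spike trains $z_{j,n}=m_{j,n}/\sqrt{w_j}$. Define $W_j\in\mathbb R^{L\times I}$ by
$$W_j[\tau,(n,i,t)]=\begin{cases}0,&(i,\tau)=(j,0),\\z_{j,n}[t+\tau],&\text{otherwise.}\end{cases}$$
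Each column shows the other spikes of scale $j$ in a frame, as seen from one atom. A small $\|W_j\|$ means that these views differ from atom to atom. Taking Fourier transforms in $\tau$ gives
$$\sum_n\hat z_{j,n}\,\overline{\hat v_{i,n}}=\mathbf 1_{i=j}\langle z_j,v\rangle+\widehat{W_jP_iv}.\tag{6}$$

**Lemma 1.** *Let $\varepsilon\le M^{-c_0}$, where $c_0$ is a large absolute constant. There is a number $\delta\gtrsim\log^{-4}L$ such that, outside an event of probability $1/L$ that does not depend on $h$, random trains obeying (A1) and (A4) satisfy*
$$\|W_j\|\lesssim\varepsilon,\qquad\|\widehat{W_jz_i}\|_\infty\lesssim\varepsilon\qquad\text{for all }i,j,\tag{7}$$
$$\frac1L\sum_{\ell\in\Omega}|\hat v_{j,n}[\ell]|^2\le M^{-9}\|v_{j,n}\|^2\qquad\text{for all }v,j,n\text{ and }|\Omega|\le\delta L.\tag{8}$$

The proof is in Section 4. The rest of Sections 2 and 3 is deterministic given (7) and (8). Under (3), the quantity $\varepsilon/(\eta\sqrt\delta)$ is below any prescribed power of $1/M$ once $c_1$ is large.

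### 2.3 Ansatz

We take as multipliers filtered versions of the spike trains, with one filter per scale.

**Lemma 2.** *Let $\eta>0$, and let $\phi_j\in\mathbb R^L$ have spectrum in $B_j(\eta)$, with $|\hat\phi_j|\lesssim1$. There is a matrix $E$ such that*
$$\sum_j\phi_jz_j^T+E\in\operatorname{Ran}\mathcal A^*,\qquad\|E\|\lesssim\frac\varepsilon\eta,\qquad|\widehat{Ez_i}|\lesssim\frac\varepsilon\eta|\hat\psi_i|.$$

*Proof.* Put $\hat g_j=\hat\phi_j/\overline{\hat\psi_j}$ on $B_j(\eta)$ and $\hat g_j=0$ elsewhere. Then $g_j$ is real and $|\hat g_j|\lesssim1/\eta$. Take $\lambda_n=\sum_jg_j*z_{j,n}$. By (5) and (6), $\mathcal A^*(\lambda)=\sum_j\phi_jz_j^T+E$, where
$$\widehat{Ev}=\sum_{i,j}\hat g_j\,\overline{\hat\psi_i}\,\widehat{W_jP_iv}.$$
Both bounds follow from (7). ∎

Let $Q$ project onto the orthogonal complement of $z_1,\dots,z_J$. Every matrix $Z$ splits as
$$Z=\sum_ju_jz_j^T+hv^T+Z',\qquad u_j=Zz_j,\quad v=QZ^Th,\quad Z'=(\mathrm{Id}-hh^T)ZQ.\tag{9}$$

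**Lemma 3 (injectivity).** *Assume (3). If $\mathcal A(Z)=0$, then*
$$\|v\|+\sum_j\|\hat\psi_j\hat u_j\|_{L^1}\lesssim\delta^{-1/2}\|Z'\|_*.$$

**Lemma 4 (size).** *Suppose $D(\eta)\le-1/M$. Then the graph joining $i$ and $j$ when $p(B_i(\eta)\cap B_j(\eta))\ge M^{-3}$ is connected. Moreover, there are $\phi_j$ as in Lemma 2 such that*
$$Y_0:=\sum_j\phi_jz_j^T=hm^T+Y_\perp,\qquad h^TY_\perp=0,\quad Y_\perp m=0,\quad\|Y_\perp\|\le1-M^{-10}.$$

The weight $|\hat\psi_j|$ appears in both Lemma 2 and Lemma 3. This is why the proof divides by $\eta$ only once and matches the lower bound.

*Proof of Theorem 1(ii).* Let $hm^T+Z$ be a minimizer and put $Z_\perp=(\mathrm{Id}-hh^T)Z(\mathrm{Id}-mm^T)$. Since $Z'=Z_\perp Q$, we have $\|Z'\|_*\le\|Z_\perp\|_*$. The matrix $Y_0+E$ is orthogonal to $Z$. Hence (9) and Lemmas 2 and 3 give
$$|\langle Y_0,Z\rangle|=|\langle E,Z\rangle|\lesssim\frac\varepsilon\eta\Big(\sum_j\|\hat\psi_j\hat u_j\|_{L^1}+\|v\|+\|Z'\|_*\Big)\lesssim\frac{\varepsilon}{\eta\sqrt\delta}\|Z_\perp\|_*.$$
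The subgradient inequality and Lemma 4 give
$$1\ge\|hm^T+Z\|_*\ge1+h^TZm+\|Z_\perp\|_*\ge1+\langle Y_0,Z\rangle+M^{-10}\|Z_\perp\|_*.$$
Under (3) this forces $Z_\perp=0$. Lemma 3 then yields $v=0$ and $\hat\psi_j\hat u_j=0$ for all $j$.

It follows that $Z=um^T+h(\sum_j\beta_jP_jm)^T$ for some $u$ and $\beta$ with $\sum_jw_j\beta_j=0$. Thus $u_j=\sqrt{w_j}(u+\beta_jh)$, and $\hat u=-\beta_j\hat h$ on $B_j(0)$. Adjacent scales in the graph of Lemma 4 share a frequency where $\hat h\ne0$. So all the $\beta_j$ are equal, hence zero.

By (A2), $\hat u$ now vanishes on the support of $\hat h$. The minimizer $(h+u)m^T$ has nuclear norm $\sqrt{1+\|u\|^2}$, so $u=0$. ∎

### 2.4 The injectivity property

*Proof of Lemma 3.* At each frequency, consider the vectors of $\mathbb C^N$
$$a_j=(\hat z_{j,n})_n,\qquad b=(\widehat{C_nv})_n,\qquad e=\big(\widehat{\mathcal A(Z')_n}\big)_n.$$
The equation $\mathcal A(Z)=0$ reads
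$$\sum_j\hat\psi_j\hat u_j\,a_j+\hat h\,b=-e.\tag{10}$$
By (A1), $\|b\|_{L^2}\lesssim\|v\|$. The same bound and Cauchy–Schwarz, applied to each term of the singular value decomposition of $Z'$, give $\|e\|_{L^1}\lesssim\|Z'\|_*$. By (6) and (7), the Gram matrix of $a_1,\dots,a_J$ is within $1/2$ of the identity at every frequency.

Let $F=|\hat h|\operatorname{dist}(b,\operatorname{span}\{a_j\})$. By (10), $F\le\|e\|$ pointwise. Since $v$ is orthogonal to every $z_j$, (6) gives
$$\langle a_j,b\rangle=\sum_i\overline{\hat\psi_i}\,\widehat{W_jP_iv}.$$
This function has $L^2$ norm $O(\varepsilon\|v\|)$. Together with (A3) and the Gram bound, this yields
$$\|F\|_{L^2}^2\ge\|\hat hb\|_{L^2}^2-2\sum_j\|\hat h\langle a_j,b\rangle\|_{L^2}^2\ge\frac{\|v\|^2}{2M^2}.$$

The set $\Omega=\{F>\|F\|_{L^1}/\delta\}$ has at most $\delta L$ elements. Since $F^2\le M^5\sum_{j,n}|\hat v_{j,n}|^2$, inequality (8) bounds the contribution of $\Omega$ to $\|F\|_{L^2}^2$ by $\|v\|^2/(4M^2)$. The complement contributes at most $\|F\|_{L^1}^2/\delta$. Hence
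$$\|v\|\le2M\delta^{-1/2}\|F\|_{L^1}\lesssim\delta^{-1/2}\|Z'\|_*.$$
Finally, (10) and the Gram bound give $|\hat\psi_j\hat u_j|\le\sqrt2\,(\|e\|+M\|b\|)$ pointwise. Averaging over the frequencies finishes the proof. ∎

### 2.5 The size property

**Proposition 1 (Hall, Gale [12]).** *Let $p$ be a finite measure on a finite set, $B_j$ subsets, and $w_j\ge0$. Suppose $w(S)\le p(\bigcup_{j\in S}B_j)$ for all $S$, with equality for the full index set. Then there are functions $f_j\ge0$, vanishing off $B_j$, with $\sum_jf_j=1$ on $\bigcup_jB_j$ and $\int f_j\,dp=w_j$.*

Our measures and sets are symmetric under $\ell\mapsto-\ell$. By averaging, we may therefore take the $f_j$ even.

*Proof of Lemma 4.* Write $B_j=B_j(\eta)$. By (A2), these sets cover the support of $p$. For a proper nonempty $S$, the hypothesis applied to $S$ and $S^c$ gives $p(B_S\cap B_{S^c})\ge2/M$. Some edge therefore joins $S$ to $S^c$, and the graph is connected.

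Sharing each frequency equally among the scales it can serve gives
$$f_j^0=\frac{\mathbf 1_{B_j}}{\max(1,\sum_i\mathbf 1_{B_i})},\qquad w_j^0=\int f_j^0\,dp.\tag{11}$$
By (A1), $w'=(w-w^0/M)/(1-1/M)$ is a probability vector. For a proper nonempty $S$,
$$w'(S)\le\frac{p(B_S)-1/M}{1-1/M}\le p(B_S).$$
Let $f_j'$ be given by Proposition 1 for $w'$, and put $f_j=(1-1/M)f_j'+f_j^0/M$. Then $\int f_j\,dp=w_j$, and $f_j\ge M^{-2}$ on $B_j$.

Define $\hat\phi_j=f_j\hat h/\sqrt{w_j}$. The identity $\sum_jf_j=1$ gives $Y_0m=h$, and the identities $\int f_j\,dp=w_j$ give $Y_0^Th=m$.

It remains to bound $Y_0$ on a unit vector $x\perp m$. Put $\beta_j=\langle z_j,x\rangle/\sqrt{w_j}$ and $s^2=\sum_jw_j\beta_j^2\le1$. Then
$$\|Y_0x\|^2=\int\Big(\sum_j\beta_jf_j\Big)^2dp=s^2-\sum_{i<j}(\beta_i-\beta_j)^2\int f_if_j\,dp.$$
We may assume $s>0$. Since $\sum_jw_j\beta_j=0$, we have $\max\beta-\min\beta\ge s$. By connectivity, some edge has $|\beta_i-\beta_j|\ge s/M$. On that edge $\int f_if_j\,dp\ge M^{-7}$. Thus $\|Y_0x\|^2\le1-M^{-9}$, which proves the lemma. ∎

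## 3 Proofs of Theorems 2 and 3

### 3.1 Proof of Theorem 2

*The blocks.* By (A1) and (A3), $p(B_j(0))\ge\|h*\psi_j\|^2/M^2\ge M^{-4}$. Hence $\rho_1\lesssim1$ and $\Phi\gtrsim1$. After step $r$, every remaining scale retains frequencies of positive measure, since otherwise adding it to $S_r$ would have increased the ratio. The construction is therefore well defined. Comparing $S_r$ with $S_r\cup S_{r+1}$ shows that $\rho_r\ge\rho_{r+1}$.

*Upper bound.* Consider
$$X_\star=\sum_{r,s}\min\big(1,\sqrt{\rho_r/\rho_s}\big)\,(\Pi_{A_r}h)(P_{S_s}m)^T.$$
For $r\le s$ the coefficient is $1$. For $r>s$ the set $A_r$ misses $B_{S_s}(0)$, so $\mathcal A$ annihilates the term. Thus $X_\star$ is feasible.

In the orthonormal systems obtained by normalizing the vectors $\Pi_{A_r}h$ and $P_{S_s}m$, the matrix of $X_\star$ has entries
$$\sqrt{p(A_r)p(A_s)}\,\min(\sqrt{\rho_r},\sqrt{\rho_s}).$$
It is positive semidefinite, because $\min(a,b)$ is a positive semidefinite kernel on $(0,\infty)$. Its trace is $\Phi$. Hence $\|X\|_*\le\|X_\star\|_*=\Phi\le1$.

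*Lower bound.* The remaining claims are trivial unless $\Delta$ is below a large power of $1/M$. We assume that it is, so Lemma 1 applies.

By maximality of $\rho_r$, Proposition 1 applies to the measure $\rho_rp$ and the sets $B_j(0)\cap A_r$, $j\in S_r$. It gives functions $f_j$ that sum to $1$ on $A_r$ and satisfy $\rho_r\int f_j\,dp=w_j$. Put
$$\hat\phi_j=\sqrt{\rho_r/w_j}\,f_j\hat h\quad(j\in S_r),\qquad Y_0=\sum_j\phi_jz_j^T.$$
Then $\langle Y_0,hm^T\rangle=\Phi$. With $\beta_j=\langle z_j,x\rangle/\sqrt{w_j}$, Jensen's inequality gives
$$\|Y_0x\|^2=\sum_r\rho_r\int\Big(\sum_{j\in S_r}\beta_jf_j\Big)^2dp\le\sum_jw_j\beta_j^2\le\|x\|^2.$$
Apply Lemma 2 to the vectors $\Pi_{B_j(\eta)}\phi_j$. It shows that $Y_0$ is within $O(\Delta)$ of $\operatorname{Ran}\mathcal A^*$ in operator norm. The matrix $X-hm^T$ lies in $\ker\mathcal A$ and has nuclear norm at most $2$. Hence
$$\|X\|_*\ge\langle Y_0,X\rangle\ge\Phi-O(\Delta).$$

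*Singular vectors.* Since $\|Y_0\|_*\le J$, we have $\|X\|\ge\langle Y_0,X\rangle/J\gtrsim1$. Each singular triple of $X$ makes a nonnegative contribution to $\|X\|_*-\langle Y_0,X\rangle$, which is $O(\Delta)$. Therefore $1-\tilde h^TY_0\tilde m\lesssim\Delta$.

This implies $\|\tilde m-Y_0^T\tilde h\|^2\lesssim\Delta$, which gives the first bound in (4). Since $Y_0=\sum_r\Pi_{A_r}Y_0P_{S_r}$, we also have
$$\tilde h^TY_0\tilde m\le\sum_r\|\Pi_{A_r}\tilde h\|\,\|P_{S_r}\tilde m\|.$$
Expanding the squares gives the second bound. ∎

### 3.2 Proof of Theorem 3

We may assume $J\ge2$. Write $B_j=B_j(\eta)$. We choose weights that move the scale energies close to the vector $w^0$ of (11). By connectivity, $w_j^0\ge M^{-2}$, and every proper nonempty $S$ satisfies
$$p(B_S)-w^0(S)\ge p(B_S\cap B_{S^c})/J\ge M^{-2}.\tag{12}$$

Let $H_j\in\mathbb R^{L\times I}$ have the shifted output $y_n[\cdot+t]$ as column $(n,j,t)$, and zero columns at the other scales. Since $y_n=\sum_i\sqrt{w_i}\,h*\psi_i*z_{i,n}$, the definition of $W_i$ and (7) give
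$$\big\|H_j-\sqrt{w_j}\,(h*\psi_j)z_j^T\big\|\lesssim\varepsilon.$$
For an even function $0\le f\le\mathbf 1_{B_j}$, filter the columns of $H_j$ by the multiplier $\sqrt f/\hat\psi_j$, taken to be zero off $B_j$. Let $\kappa_j(f)$ be the squared operator norm of the result. Then
$$\kappa_j(f)=w_j\int f\,dp+O(\varepsilon/\eta).$$

For $i\ne j$, put $\kappa_{ij}=\kappa_i(\mathbf 1_{B_i\cap B_j})$. Choose a spanning tree on $[J]$ that maximizes the smallest value of $\min(\kappa_{ij},\kappa_{ji})$ over its edges. By connectivity, this value is $\gtrsim1$. On each tree edge, $\kappa_{ij}/\kappa_{ji}$ therefore equals $w_i/w_j$ up to a factor $1+O(\varepsilon/\eta)$. Multiplying along the tree and normalizing gives estimates $\tilde w_j=w_j(1+O(\varepsilon/\eta))$. Set
$$\omega_j=\sqrt{\kappa_j(f_j^0)}\,\big/\,\tilde w_j.$$

A common factor in the weights is irrelevant, so for the analysis we normalize $\sum_j\omega_j^2w_j=1$. Then $\omega_j^2w_j=w_j^0+O(\varepsilon/\eta)$ and $\omega_j^{\pm1}\lesssim1$. In the variable $\sum_j\omega_jXP_j$, the weighted program is (2) for the waveforms $\psi_j/\omega_j$ and the coefficients $\sum_j\omega_jP_jm$.

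This new instance satisfies (A1)–(A4) with a fixed power $M'$ of $M$. Its bands at level $\eta/M'$ contain the $B_j$. By (12), its deficiency at that level is at most $-1/M'$.

The rescaling changes neither the sets $T_n$ nor the vectors $z_j$. So (7) and (8) follow from Lemma 1, applied to the original trains with parameter $M'$, although the weights depend on the data. The proof of Theorem 1(ii) now applies. ∎

## 4 Proof of the auxiliary lemma

Besides the scalar Chernoff and Bernstein inequalities, we use two published estimates.

**Proposition 2 ([18, Theorem 1.5]).** *Let $G_k$ be fixed $d_1\times d_2$ matrices and $\sigma^2=\max(\|\sum G_kG_k^T\|,\|\sum G_k^TG_k\|)$. With independent fair signs,*
$$\Pr\Big(\Big\|\sum\pm G_k\Big\|\ge t\Big)\le(d_1+d_2)e^{-t^2/2\sigma^2}.$$

**Proposition 3 ([19, Theorem 12.31]).** *Let $t_1,\dots,t_R$ be independent and uniform in $\mathbb Z_L$. With probability at least $1-L^{-\log^3L}$, every submatrix of $(e^{-2\pi\mathrm i\ell t_k/L})_{k,\ell}$ with at most $cR/\log^4L$ columns has squared norm at most $3R/2$. Here $c>0$ is absolute.*

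*Proof of Lemma 1.* The hypothesis on $\varepsilon$ makes $N$, $L/K$ and $L$ larger than a high power of $M$. We use four families of at most $L^3$ events. Each event fails with probability at most $L^{-5}$.

*Repeated offsets.* For $(i,\tau)\ne(j,0)$, let $\nu_{ij}(\tau)$ count the pairs $(n,t)$ such that both $(i,t)$ and $(j,t+\tau)$ lie in the pool of frame $n$. Put $\nu_{jj}(0)=0$. Each count is a sum of $NL$ indicators of mean at most $(K/L)^2$. An indicator shares an atom with at most two others, so the sum splits into three sums of independent indicators. Chernoff's inequality gives
$$\nu_{ij}(\tau)\lesssim NK^2/L+\log L.$$

*The norm of $W_j$.* Condition on everything except the signs. We have $W_j=\sum_kz_j[k]G_k$, where $k=(n,j,t')$ runs over the atoms of scale $j$. The matrix $G_k$ has a single $1$ in each column $(n,i,t)\ne k$ of frame $n$, in row $t'-t$, and is zero elsewhere.

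The matrix $\sum_kG_kG_k^T$ is diagonal, with entries at most $\sum_i\nu_{ij}(\tau)$. Each $G_k^TG_k$ is supported on the block of one frame and has norm at most $J$. So $\|\sum_kG_k^TG_k\|\lesssim K$ by (A4). Since $z_j[k]^2\lesssim1/(KN)$ and $K\ge\log L$, Proposition 2 applies with $\sigma^2\lesssim K/L+1/N$. It gives $\|W_j\|\lesssim\varepsilon$.

*The uniform bound.* By (6), $\widehat{W_jz_i}[\ell]$ is the sum $\sum_n\hat z_{j,n}[\ell]\overline{\hat z_{i,n}[\ell]}$ minus its mean over the signs. Each factor is a Rademacher sum with subgaussian norm $O(N^{-1/2})$. The products are independent across frames and have subexponential norm $O(1/N)$. Bernstein's inequality bounds the deviation by $O(\sqrt{\log L/N})$, which completes (7).

*Spreading.* Fix $j$ and $n$. Draw a Poisson number, with mean $2K$, of independent uniform points of $\mathbb Z_L$. Each position is hit independently with probability $1-e^{-2K/L}\ge K/L$. The positions of scale $j$ in the pool can therefore be coupled to lie among these points.

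Let $R=\lceil M^{-9}L/3\rceil$, so that $R\ge12K$ and $3R/2\le M^{-9}L$. The Poisson number exceeds $R$ with probability at most $2^{-R}\le L^{-8}$. Otherwise the positions lie among $R$ independent uniform points. Proposition 3 then gives (8) with $\delta L=cR/\log^4L$. ∎

## 5 Applications

### 5.1 Blind super-resolution

Fix smooth periodic functions $\Psi_j$ and integers $d_j$, and let $L\to\infty$ through common multiples of the $d_j$. Put $\hat\psi_j[\ell]=\Psi_j(2\pi\ell/L)$. Each atom $(j,t)$ with $d_j\mid t$ belongs to $T_n$ independently with probability $K/L$. No separation is imposed. For a fixed $\alpha>0$, assume
$$\log^2L\le K\le L^{1-\alpha},\qquad\log^6L\le N\le L.$$
The coefficients have random signs, equal moduli within each scale, and fixed energies $w_j>0$. The filter is ideal low-pass with arbitrary phase: $|\hat h|$ is constant for $|\xi|\le\xi_0$ and zero elsewhere, where $\xi=2\pi\ell/L\in(-\pi,\pi]$.

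We order wavelets from finest to coarsest, with $\psi_J$ the scaling function. For smooth Meyer wavelets [20], we normalize so that, for $j<J$, $\Psi_j\ne0$ exactly when $\pi/3<2^j|\xi|<4\pi/3$. Likewise, $\Psi_J\ne0$ exactly when $2^J|\xi|<4\pi/3$.

**Corollary 1.** *(a) Take Meyer wavelets and $\pi/6<\xi_0<2\pi/3$, so that the cutoff falls inside the finest scale. If*
$$\frac\pi3<2^k\xi_0\sum_{j>k}w_j<\frac{2\pi}3\qquad(k=1,\dots,J-1),\tag{13}$$
*then (2) is exact with probability tending to one. If one of these inequalities is strictly reversed, then for large $L$ it fails for every $N$ and every choice of atoms. In both cases, the weighted program of Theorem 3 is exact with probability tending to one.*

*(b) For Daubechies wavelets of fixed order, any $0<\xi_0\le\pi$ and any $w$, the program (2) is exact with probability tending to one.*

Condition (13) asks the cumulative energy to decay like $2^{-k}$ within a factor of two, as it does for white noise. Inputs with equal energy in six or more scales violate it for every cutoff.

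The proof needs the following verification of (A3).

**Lemma 5.** *Suppose the functions $\Psi_j(\xi)e^{-\mathrm it\xi}$, for $j\le J$ and $t\in d_j\mathbb Z$, are linearly independent on $(-\xi_0,\xi_0)$. For every $r$ there are $\Lambda$ and $M$ such that, for large $L$, (A3) holds whenever no interval of length $\Lambda$ contains more than $r$ atoms of one frame.*

*Proof.* Take a smooth $0\le\chi\le1$ that is positive exactly on $(-\xi_0,\xi_0)$. Then $\chi\le|\hat h|^2$. The sequences
$$g_{ij}(\tau)=\frac1{2\pi}\int\chi\,\overline{\Psi_i}\Psi_j\,e^{\mathrm i\tau\xi}\,d\xi$$
are summable. By Poisson summation, $\|h*C_nv\|^2$ dominates the quadratic form whose entry at the atoms $(i,s),(j,t)$ is $\sum_kg_{ij}(s-t+kL)$.

On the line $\mathbb Z$, the matrix $(g_{ij}(s-t))$ of any finite set of atoms is positive definite. For sets of at most $r$ atoms, its least eigenvalue is bounded below by some $b_r>0$. Indeed, any sequence of such sets has a subsequence along which the size and the scales are constant, and each difference of positions is constant or diverges. The matrices then converge to a block diagonal matrix with positive definite blocks.

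Link two atoms of a frame when their positions are within $\Lambda/r$. The resulting clusters have at most $r$ atoms each. For $L>3\Lambda$, our matrix differs from the block diagonal matrix of the clusters by a matrix with absolute row sums at most
$$\max_i\sum_j\sum_{|\tau|>\Lambda/r}|g_{ij}(\tau)|.$$
This is at most $b_r/2$ when $\Lambda$ is large. ∎

*Proof of Corollary 1.* Both systems have the independence required by Lemma 5. A nontrivial finite combination of Daubechies atoms is a nonzero finite sequence, so its transform cannot vanish on an interval. For a combination of Meyer atoms, let $j$ be the coarsest scale present. Just above $\xi=2^{-j}\pi/3$, the transform is $\Psi_j$ times a nonzero trigonometric polynomial.

Take $r\ge3/\alpha$. The hypothesis of Lemma 5 on intervals fails with probability at most $NL(J(\Lambda+1)K/L)^{r+1}$, which tends to zero. Chernoff's inequality gives (A4), and (A1) is immediate. Assumption (A2) holds because the $\Psi_j$ have no common zero in the closed passband. So all four assumptions hold with a constant $M$, and (3) holds for each fixed $\eta>0$ once $L$ is large.

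For Meyer wavelets, (13) is the strict Hall condition, in the limit $L\to\infty$, for the sets $\{1,\dots,k\}$ and $\{k+1,\dots,J\}$. Subtracting two of these bounds gives it for every proper interval of scales. Nonadjacent scales have disjoint bands, so it holds for every proper nonempty set. It persists at a small fixed level $\eta$, and Theorem 1(ii) applies after enlarging $M$ and decreasing $\eta$ if necessary.

A reversed inequality gives $D(0)>0$, and Section 2.1 applies. Adjacent scales overlap within the passband, so Theorem 3 applies in both cases.

For Daubechies wavelets, each $\Psi_j$ has finitely many zeros. For small $\eta$ and large $L$, we thus have $p(B_j(\eta))\ge1-\frac12\min_iw_i$ for all $j$. This gives $D(\eta)\le-\frac12\min_iw_i$, and Theorem 1(ii) applies again. ∎

### 5.2 The price of smooth wavelets

Daubechies wavelets succeed because they leak outside their octave, and Theorem 1 measures the cost. Take $J=2$, wavelets of order $q$, and an all-pass filter. Suppose the scaling function carries a fixed share $w\in(1/2,1)$ of the energy, and that (A4) holds with a constant $M$. By orthonormality, (A1)–(A3) also hold with $M$ independent of $q$.

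For $0\le\xi\le\pi$, the spectra are
$$|\Psi_2(\xi)|^2=2\,\frac{\int_\xi^\pi\sin^{2q-1}t\,dt}{\int_0^\pi\sin^{2q-1}t\,dt},\qquad|\Psi_1(\xi)|=|\Psi_2(\pi-\xi)|.$$
For $1/2<u<1$, the level $\eta=|\Psi_2(\pi u)|$ therefore satisfies
$$D(\eta)=w-u+O(1/L),\qquad\eta^2=(\sin\pi u)^{2q+o(q)}.$$
Apply Theorem 1 with $u$ slightly below and slightly above $w$. Up to the factor $\log^5L$, the threshold for $\min(N,L/K)$ is
$$(\sin\pi w)^{-2q+o(q)}.$$
The cost is exponential in the order, although the filter has the smallest possible coherence and the non-blind problem is an isometry.

## 6 Conclusions and perspectives

In wavelet subspaces, the coherences of [1] do not determine whether nuclear norm minimization succeeds. The energy of the filter must also match that of the inputs across scales, and the weakest spectral overlap needed for this matching sets the sample complexity. One weight per scale removes the requirement. The proofs of Theorems 1–3 use only the Fourier transform on a finite abelian group, so they apply to images as well.

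We have not optimized the powers of $M$ and $\log L$, and the borderline case of zero deficiency remains open. Our positive results also assume random signs and independently drawn pools of atoms. The large wavelet coefficients of real images cluster along edges, so the same offsets recur in every frame and (7) can fail. Finding the right matching condition for such supports is the natural next question.

## References

1. A. Cosse, From blind deconvolution to blind super-resolution through convex programming, arXiv:1709.09279.
2. A. Ahmed, B. Recht, J. Romberg, Blind deconvolution using convex programming, arXiv:1211.5608.
3. A. Ahmed, A. Cosse, L. Demanet, A convex approach to blind deconvolution with diverse inputs, Proc. IEEE CAMSAP, 2015.
4. A. Ahmed, L. Demanet, Leveraging diversity and sparsity in blind deconvolution, arXiv:1610.06098.
5. S. Bahmani, J. Romberg, Lifting for blind deconvolution in random mask imaging: identifiability and convex relaxation, arXiv:1501.00046.
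6. H. Hameed, A. Ahmed, Blind deconvolution demixing using modulated inputs, arXiv:2602.13481.
7. Y. Chi, Guaranteed blind sparse spikes deconvolution via lifting and convex optimization, arXiv:1506.02751.
8. D. Yang, G. Tang, M. B. Wakin, Super-resolution of complex exponentials from modulations with unknown waveforms, arXiv:1601.03712.
9. Y. Li, K. Lee, Y. Bresler, Optimal sample complexity for blind gain and phase calibration, arXiv:1512.07293.
10. S. Ling, T. Strohmer, Self-calibration and bilinear inverse problems via linear least squares, SIAM J. Imaging Sci. 11 (2018).
11. A. Cosse, L. Demanet, Stable rank one matrix completion is solved by two rounds of semidefinite programming relaxation, arXiv:1801.00368.
12. D. Gale, A theorem on flows in networks, Pacific J. Math. 7 (1957).
13. S. Aaronson, Quantum computing and hidden variables, Phys. Rev. A 71 (2005).
14. S. Fujishige, Lexicographically optimal base of a polymatroid with respect to a weight vector, Math. Oper. Res. 5 (1980).
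15. E. Candès, T. Strohmer, V. Voroninski, PhaseLift: exact and stable signal recovery from magnitude measurements via convex programming, Comm. Pure Appl. Math. 66 (2013).
16. Y. Lyubarskii, R. Vershynin, Uncertainty principles and vector quantization, IEEE Trans. Inform. Theory 56 (2010).
17. Y. Chen, S. Bhojanapalli, S. Sanghavi, R. Ward, Completing any low-rank matrix, provably, J. Mach. Learn. Res. 16 (2015).
18. J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012).
19. S. Foucart, H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.
20. I. Daubechies, *Ten Lectures on Wavelets*, SIAM, 1992.
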